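# Auditing Invertibility Bounds for Instance Encoding with a Dimension-Free Number of Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding releases an embedding in place of sensitive data. Recent work lower-bounds every attacker's mean-squared error (MSE) through the average Gram matrix of the encoder's Jacobian, and estimates that average from samples. We ask whether finitely many evaluations of an untrusted encoder can *confirm* such a bound. Sampled Jacobians cannot, however many are drawn. Forward passes on correlated pairs of inputs can. Given the prior and a claimed bound in matrix form, our audit is sound with probability $1-\delta$ for every measurable encoder, and certifies a $1-\varepsilon$ fraction of every honest claim. It uses $O(\varepsilon^{-1}\log(1/\delta))$ passes when the claim has effective rank at least $8/\varepsilon$, which is optimal, and $O(\varepsilon^{-2}\log(1/\delta))$ passes always. These counts do not depend on the dimensions, the weights, or the noise level, which may be zero. The audit rests on a new reconstruction bound derived from Hardy's inequality.

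## 1 Introduction

In instance encoding, a user passes private data through an encoder and sends only the output to a server. The user would like evidence that this output cannot be inverted.

Hwang, Li, and Maeng [1], improving on Maeng et al. [2], provide such evidence. They bound the MSE of every attack in terms of the prior and the matrix $\mathbb E[G]$, where $G(x)$ is the Gram matrix of the encoder's Jacobian. Their bound is exact for linear encoders on Gaussian data, and it can remain positive without added noise.

For a neural network, however, $\mathbb E[G]$ is unknown. In [1] it is estimated from 256 sampled Jacobians, small eigenvalues are treated as zero, and these heuristics are validated against known attacks. The number that reaches the user is therefore not a guarantee. This matters because the server often supplies the encoder or steers its training [3].

In this paper, we ask: *how many evaluations of an encoder does it take to confirm its invertibility bound?* One might expect that no finite number suffices, since a set of tiny probability can dominate $\mathbb E[G]$. It turns out that the bound can be confirmed without confirming $\mathbb E[G]$. Our contributions are as follows:

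- We show that one extra output coordinate defeats every check based on sampled Jacobians (Theorem 1).
- We prove a reconstruction bound for all measurable encoders. It recovers the MSE bounds of [1] and also limits the fraction of inputs that are reconstructed well (Theorem 2, Corollary 1).
- We turn it into an audit with a dimension-free number of forward passes (Theorem 3, Corollary 2). For smoothed data, a variant needs no model of the prior (Corollary 3).
- We prove a matching lower bound on the number of queries (Theorem 4).
- We show that the bounds of [1] for other metrics can also be audited, though without a dimension-free count (Theorem 5).

## 2 Background: Checking a Reconstruction Bound

**Bounds from Fisher information.** The bounds of [1, 2] come from the van Trees inequality [4]. Its refinements [5, 6] also take the Fisher information as given. Donoho [11] showed that samples from a density cannot bound its Fisher information from above. Theorem 1 is in that spirit, and its construction resembles gradient masking [21].

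**Bounds from finite differences.** Weiss and Weinstein [7] and Takatsu and Kuchibhotla [8] remove smoothness assumptions by comparing a distribution with its shift. These are the closest relatives of Theorem 2. They recover the van Trees constant as the shifts tend to zero, with a separate shift for each direction. We use one random shift of non-vanishing size for all directions. Chaudhuri et al. [9] obtain rigorous privacy bounds from forward passes, but against unbiased attackers only.

**Black-box certification.** PAC privacy [10] certifies a bound on mutual information by simulation. For a nonzero linear encoder on continuous data, that quantity diverges as the noise vanishes (see Section 6). Surface-area testers [12, 13] use correlated pairs to test a quantity that cannot be estimated, and proofs of proximity [14] let a tester use an untrusted hint. We borrow both ideas. To our knowledge, no earlier procedure certifies the matrix van Trees bound for arbitrary encoders with a dimension-free number of queries.

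## 3 Bounding Invertibility Through Pairs of Inputs

**Threat model.** The input is $x\sim\pi$ in $\mathbb R^d$. The embedding is $y=f(x)+\mathcal N(0,\sigma^2I_m)$, where $\sigma\ge0$ and the user adds the noise. The encoder $f$ is a fixed Borel function, possibly chosen by the adversary. An attack $\hat x(y)$ may use full knowledge of $f$ and $\pi$. We write $\mathrm{mmse}(f)=\inf_{\hat x}\mathbb E\|\hat x-x\|^2$, without dividing by $d$. For matrices, $\|\cdot\|$ is the operator norm. All proofs are in Appendix A.

Unless stated otherwise, we assume the following.

**Assumption 1.** *The density $\pi$ is positive and $C^2$, with finite second moment. Its score $s=\nabla\log\pi$ has bounded derivative $\nabla s$.*

This covers Gaussian data and bounded data with Gaussian smoothing, and hence all the datasets of [1].

### 3.1 Bounds from Prior Work (Hwang et al. [1])

Let $S=\mathbb E[ss^\top]$. For a $C^1$ encoder, let $G=J_f^\top J_f$, and let the columns of $U$ be an orthonormal basis of $\mathrm{null}(\mathbb E[G])$. Corollaries 1 and 2 of [1] state that
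$$
\mathrm{mmse}(f)\ge\operatorname{Tr}C_\star,\qquad
C_\star=\begin{cases}(S+\mathbb E[G]/\sigma^2)^{-1},&\sigma>0,\\ U(U^\top SU)^{-1}U^\top,&\sigma=0.\end{cases}\tag{1}
$$

A *claim* is a nonzero matrix $C\succeq0$ offered in place of $C_\star$. It may come from the server or from the heuristics of [1]. Define
$$
\rho=\frac{\operatorname{Tr}(CSC)+\operatorname{Tr}(C\,\mathbb E[G]\,C)/\sigma^2}{\operatorname{Tr}C},\qquad r=\frac{\operatorname{Tr}C}{\|C\|},
$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. We call $r$ the *effective rank*. The claim is *honest* if $f$ is $C^1$, $\mathbb E[G]$ is finite, and $\rho\le1$. In both cases of (1), the claim $C_\star$ has $\rho=1$.

**Limitation of sampled Jacobians.** The obvious check is to estimate $\rho$ on random inputs. No check of this kind works.

**Theorem 1 (Sampled Jacobians).** *Let $f_0$ be a $C^1$ encoder with finite $\mathbb E[G]$ and $\operatorname{rank}C_\star\ge2$. There is a claim $C$ with $\operatorname{Tr}C\ge\operatorname{Tr}C_\star-\|C_\star\|$ and the following property. For all $k\ge1$ and $\eta>0$, there are random smooth functions $g_0,g_1:\mathbb R^d\to\mathbb R$ such that:*

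1. *$C$ is always honest for the encoder $(f_0,g_0)$;*
2. *the encoder $(f_0,g_1)$ always has $\mathrm{mmse}\le\eta$;*
3. *if one observes $k$ independent inputs from $\pi$, with the encoder's values and Jacobians there, the two resulting laws are within $\eta$ in total variation.*

The invertible encoder retains every output of $f_0$, so it loses no utility.

### 3.2 The Overlap Bound

Fix a claim with $r>2$ and a parameter $\theta\in(0,1]$. Set
$$
t=\theta/\operatorname{Tr}C,\qquad M_C=(1-2/r)^2\operatorname{Tr}C .
$$
The Bhattacharyya coefficient of the embeddings of two inputs is
$$
Y(x,x')=\exp\big(-\|f(x)-f(x')\|^2/(8\sigma^2)\big).
$$
For $\sigma=0$ this means $\mathbf 1\{f(x)=f(x')\}$. We define the *overlap*
$$
B_\theta=\mathbb E_v\int\sqrt{\pi(x)\pi(x+v)}\;Y(x,x+v)\,dx,\qquad v\sim\mathcal N(0,8tC^2).
$$

**Theorem 2 (Overlap bound).** *Let $\pi$ be any density, $f$ any Borel encoder, and $\sigma\ge0$. For every attack, the normalized error $R=\|\hat x-x\|^2/M_C$ satisfies*
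$$
\mathbb E\,\frac{R}{\theta+(1-\theta)R}\ \ge\ e^\theta B_\theta .\tag{2}
$$
*In particular, $\mathrm{mmse}(f)\ge e\,B_1M_C$.*

For intuition, view the van Trees inequality as an uncertainty principle for the square root of the posterior density, as in Stam [15]. It bounds the error by the *reciprocal of the mean* of a squared frequency. Samples cannot bound such a mean from above. Hardy's inequality gives the *mean of the reciprocal* instead, and samples can bound a nonnegative mean from below. The price is that $\operatorname{Tr}C$ becomes $\operatorname{Tr}C-2\|C\|$, the constant familiar from James–Stein estimation [16].

**Corollary 1 (Honest claims).** *If $C$ is honest and $r>2$, then $e^\theta B_\theta\ge1$ for all $\theta\in(0,1]$. Consequently, every attack satisfies $\mathbb E[1/R]\le1$, and*
$$
\Pr\big[\|\hat x-x\|^2\le\alpha M_C\big]\le\alpha\qquad\text{for all }\alpha>0 .
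$$

Theorem 2 thus recovers (1) up to the factor $(1-2/r)^2$, which Corollary 2 removes. It also shows that the large MSE cannot be due to a few badly reconstructed inputs.

The overlap bound can be much larger than (1). Take $\sigma=0$ and $f(x)=\chi(x)x$, where the smooth bump $\chi$ equals one on a small ball and has support of probability $p$. Then $\mathbb E[G]$ has full rank, so (1) gives zero. Now take $C=S^{-1}$, assuming $r>2$. This claim is honest for the constant encoder. By Cauchy–Schwarz, pairs that touch the support of $\chi$ contribute at most $2\sqrt p$ to that encoder's overlap. Hence $\mathrm{mmse}(f)\ge(1-2e\sqrt p)M_C$.

## 4 Auditing the Bound

### 4.1 Audit with a Known Prior

Plain Monte Carlo estimation of $B_\theta$ guarantees error of order $k^{-1/2}$ after $k$ rounds. The following audit loses only $O(1/k)$ on honest claims. Each of its $k$ independent rounds has three steps.

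1. Draw $X_0\sim\pi$ and a fair coin $\beta\in\{0,1\}$. With a standard Brownian motion $W$, run
$$dX_u=4\beta\,C^2s(X_u)\,du+\sqrt8\,C\,dW_u,\qquad 0\le u\le t .$$
2. Compute $L=\log\pi(X_t)-\log\pi(X_0)$ and
$$w=\exp\int_0^t\Big(2\operatorname{Tr}\big(C^2\nabla s(X_u)\big)+\|Cs(X_u)\|^2\Big)du .$$
3. Evaluate $f(X_0)$ and $f(X_t)$, and record
$$D=\frac{2(V-1)}{1+w\cosh(L/2)},\qquad\text{where }V=e^\theta\,w\,Y(X_0,X_t).$$

Only the third step calls the encoder. For $\delta\in(0,1)$, the audit reports
$$
\hat c=1+\frac{10}{k}\Big(\sum_{i=1}^k\log\big(1+D_i/10\big)-\log\frac1\delta\Big).
$$
The coin implements defensive importance sampling [17], and $\hat c$ is a confidence bound of betting type [18].

**Theorem 3 (Audit).** *Fix a claim with $r>2$.*

*(a) Soundness. For every Borel encoder, $\hat c\le e^\theta B_\theta$ with probability at least $1-\delta$. For $\theta=1$, this implies $\hat c\,M_C\le\mathrm{mmse}(f)$.*

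*(b) Completeness. If $f$ is $C^1$ and $\mathbb E[G]$ and $\rho$ are finite, then with probability at least $1-\delta$,*
$$
\hat c\ \ge\ 1-\theta(\rho-1)-\frac{20\log(1/\delta)}{k}.
$$

Part (a) covers ReLU networks, quantizers, and malicious encoders. Part (b) needs no tail condition on the Jacobian. The rate $1/k$ arises because an honest claim makes $\log V$ nonnegative on average when $\beta=1$. Any fluctuation of $V$ then raises its mean by enough to pay for the added variance.

Treating several independent inputs as one input increases the effective rank. This gives our main result.

**Corollary 2 (Dimension-free audit).** *For any claim $C$ and $\varepsilon,\delta\in(0,1)$, there is an audit with*
$$
2\,\Big\lceil\frac{8}{\varepsilon r}\Big\rceil\,\Big\lceil\frac{40\log(1/\delta)}{\varepsilon}\Big\rceil
$$
*forward passes whose output $\hat M$ has the following properties, each with probability at least $1-\delta$. For every Borel encoder, $\hat M\le\mathrm{mmse}(f)$. If the claim is honest, $\hat M\ge(1-\varepsilon)\operatorname{Tr}C$.*

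Smaller values of $\theta$ certify the tail guarantee. For $\alpha,\varepsilon\in(0,1)$, run the audit of Theorem 3 with $\theta=\sqrt{\alpha\varepsilon}$. On the soundness event, a report $\hat c\ge1-\varepsilon$ implies that every attack has
$$
\Pr\big[\|\hat x-x\|^2\le\alpha M_C\big]\le(\sqrt\alpha+\sqrt\varepsilon)^2 .\tag{3}
$$

### 4.2 Audit Without a Model of the Prior

The images in [1] are smoothed: $x=x^\circ+\mathcal N(0,\sigma_s^2I_d)$ for a clean image $x^\circ$. The auditor knows the law of this noise even when the law of $x^\circ$ is unknown.

**Corollary 3 (Smoothed data).** *Let $x^\circ$ have any distribution. In each round, draw a fresh $x^\circ$ and use $\mathcal N(x^\circ,\sigma_s^2I_d)$ in place of $\pi$. Then Theorems 2 and 3 and Corollary 2 hold, with $B_\theta$ averaged over $x^\circ$ and with $S$ replaced by $\sigma_s^{-2}I_d$ in $\rho$.*

This certifies (1) with $S$ replaced by its upper bound $\sigma_s^{-2}I_d$, using only clean samples and forward passes. As in [1], the error is measured against the smoothed input.

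### 4.3 Optimality

**Theorem 4 (Query lower bound).** *Let $\pi$ be Gaussian, let $f_0$ be linear with $C_\star\ne0$, and let $\varepsilon,\delta\in(0,1)$. Consider an auditor that knows $\pi$ and $C_\star$, queries $q$ points adaptively, and sees all derivatives of the encoder there. Suppose that:*

- *for every smooth encoder $f$, its output exceeds $\mathrm{mmse}(f)$ with probability at most $\delta$;*
- *for the encoder $(f_0,0)$, its output is at least $(1-\varepsilon)\operatorname{Tr}C_\star$ with probability at least $1-\delta$.*

*Then $(1-\varepsilon)^q\le\delta/(1-\delta)$.*

For $\varepsilon\le1/2$ and $\delta\le1/4$, this gives $q\ge\log(1/\delta)/(4\varepsilon)$. Corollary 2 is therefore optimal up to a universal constant when $r\ge8/\varepsilon$. We do not determine the optimal count for smaller $r$.

## 5 Extending the Audit to Other Metrics

Hwang et al. also bound $\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2$ for a feature map $\Psi$, such as the one behind LPIPS. For a symmetric matrix $A$, put $n_A=\mathbb E\operatorname{Tr}(J_\Psi AJ_\Psi^\top)$ and
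$$
\Delta_A=\frac{\mathbb E\|J_fAJ_\Psi^\top\|_F^2}{\sigma^2}+\sum_i\mathbb E\Big[\big(\operatorname{Tr}(A\nabla^2\Psi_i)+\nabla\Psi_i^\top As\big)^2\Big] .
$$
Their Theorem 2 and Corollary 3 give the lower bound $n_A^2/\Delta_A$, where $A$ is a linear combination of their projectors. A claim is now a pair $(A,\Delta)$ with $n_A>0$ and $\Delta>0$. It is honest if $f$ is $C^1$ and $\Delta_A\le\Delta$.

**Theorem 5 ($\Psi$-audit).** *Let $\Psi$ be $C^2$ with bounded first and second derivatives, and let $\varepsilon,\delta\in(0,1)$. There is an audit whose number of forward passes depends only on $\pi,\Psi,A,\Delta,\varepsilon,\delta$, with the following properties, each with probability at least $1-\delta$. For every Borel encoder, its output is at most $\inf_{\hat x}\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2$. If the claim is honest, its output is at least $(1-\varepsilon)n_A^2/\Delta$.*

## 6 Practical Considerations

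**Obtaining the claim.** The estimate from [1] can be used as it is, provided the audit draws fresh randomness. Errors in the estimate cannot affect soundness. For $\sigma>0$ and $\theta=1$, they affect completeness only at second order, because
$$
(2-\rho)\operatorname{Tr}C=\operatorname{Tr}C_\star-\operatorname{Tr}\big((C-C_\star)C_\star^{-1}(C-C_\star)\big).
$$

**Simulating the pairs.** We count encoder calls, and we assume exact arithmetic and exact simulation of the diffusion. With a learned density in place of $\pi$, the certificate concerns the learned density. Corollary 3 needs neither a learned density nor a path. Its endpoints are Gaussian, and $w$ can be replaced by $e^{L/2}$ times the ratio of the Gaussian transition densities for $\beta=0$ and $\beta=1$ (Appendix A.4).

**A worked example.** We report no experiments, and the following numbers come from the theorems. Let $x\sim\mathcal N(0,I_{3072})$, let $f$ keep half of the coordinates, and let $\sigma=10^{-3}$. The optimal attack has MSE about $0.5$ per coordinate. The mutual information is $\frac d4\log(1+\sigma^{-2})$, from which rate–distortion theory certifies about $0.001$. Our audit, with $C=C_\star$, $\delta=0.01$, and 10,000 forward passes, certifies at least $0.489$ with probability at least $0.99$. The same holds at $\sigma=0$.

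## 7 Conclusion

Sampled Jacobians can suggest an invertibility bound but cannot confirm it. Given the suggested matrix, a dimension-free number of forward passes confirms an honest bound with arbitrarily small loss, and no encoder can obtain a false certificate except with probability $\delta$. A dimension-free audit for nonlinear metrics remains open.

## A Appendix

### A.1 Hardy's Inequality

We need an anisotropic form of this classical inequality, and we include the standard proof.

**Lemma 1.** *Let $C\succeq0$ and $\kappa=\operatorname{Tr}C-2\|C\|>0$. For every real Schwartz function $\phi$ and every $a\in\mathbb R^d$,*
$$
\kappa^2\int\frac{\phi(x)^2}{\|x-a\|^2}\,dx\le4\int\|C\nabla\phi\|^2dx .
$$

*Proof.* Take $a=0$ and $\eta>0$. We have
$$
\operatorname{div}\frac{Cx}{\|x\|^2+\eta}=\frac{\operatorname{Tr}C}{\|x\|^2+\eta}-\frac{2x^\top Cx}{(\|x\|^2+\eta)^2}\ge\frac{\kappa}{\|x\|^2+\eta}.
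$$
Let $I=\int\phi^2/(\|x\|^2+\eta)$. Integration by parts and Cauchy–Schwarz give
$$
\kappa I\le-2\int\frac{\phi\,x^\top C\nabla\phi}{\|x\|^2+\eta}\le2\sqrt I\,\|C\nabla\phi\|_{L^2}.
$$
Divide by $\sqrt I$, square, and let $\eta\to0$. ∎

### A.2 Proof of Theorem 2

Let $K\psi(x)=\mathbb E_v\psi(x+v)$. This operator has Fourier multiplier $e^{-\lambda}$, where $\lambda(\omega)=4t\|C\omega\|^2$. For $a\in\mathbb R^d$, define $\ell_a$ by
$$
\frac1{\ell_a(x)}=\frac{\theta M_C}{\|x-a\|^2}+1-\theta .
$$
The left side of (2) is $\mathbb E\,\ell_{\hat x}(x)$. We first show that every real $\psi\in L^2$ satisfies
$$
\int\ell_a\psi^2\ \ge\ e^\theta\langle\psi,K\psi\rangle .\tag{4}
$$

Let $\psi\in C_c^\infty$, so that $K\psi$ is a Schwartz function. Note that $\theta M_C=t\kappa^2$. Lemma 1, Plancherel's theorem, and $1+\lambda-\theta\le e^{\lambda-\theta}$ give
$$
\int\frac{(K\psi)^2}{\ell_a}\le\int(\lambda+1-\theta)e^{-2\lambda}|\hat\psi|^2\le e^{-\theta}\langle\psi,K\psi\rangle .
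$$
By Cauchy–Schwarz,
$$
\langle\psi,K\psi\rangle^2\le\Big(\int\ell_a\psi^2\Big)\,e^{-\theta}\langle\psi,K\psi\rangle ,
$$
which is (4). Both sides of (4) are continuous on $L^2((1+\ell_a)dx)$, where $C_c^\infty$ is dense. For the remaining $\psi\in L^2$, the left side is infinite.

We may assume that the attack is deterministic, by conditioning on its coins.

**$\sigma>0$ case.** Apply (4) with $\psi(x)=\sqrt{\pi(x)p(y\mid x)}$ and $a=\hat x(y)$, and integrate over $y$. Since $\int\sqrt{p(y\mid x)p(y\mid x')}\,dy=Y(x,x')$, Tonelli's theorem gives (2).

**$\sigma=0$ case.** Suppose first that $\hat x$ takes countably many values $a_j$. Apply (4) with $a=a_j$ and $\psi_j(x)=\sqrt{\pi(x)}\,\mathbf 1\{\hat x(f(x))=a_j\}$, and sum over $j$. This gives (2), because
$$
\sum_j\psi_j(x)\psi_j(x')\ge\sqrt{\pi(x)\pi(x')}\,Y(x,x').
$$
For a general attack, round $\hat x$ to a grid and let the mesh tend to zero. The left side of (2) converges, by bounded convergence if $\theta<1$ and by Minkowski's inequality if $\theta=1$. ∎

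### A.3 The Sampled Pairs

Let $\Pi$ and $Q$ be the laws of the path $(X_u)_{u\le t}$ for $\beta=1$ and $\beta=0$, respectively. Time reversal fixes $w$ and $Y$, and changes the sign of $L$.

**Lemma 2.** *The law $\Pi$ is invariant under time reversal, and $dQ/d\Pi=we^{-L/2}$. For every Borel encoder, $\mathbb E_\Pi V=e^\theta B_\theta$. Under the hypotheses of Theorem 3(b), $\mathbb E_\Pi\log V\ge\theta(1-\rho)$.*

*Proof.* The score is Lipschitz, so it has linear growth, and Girsanov's theorem applies given $X_0$ [20, §3.5]. Under $Q$, that theorem and Itô's formula give
$$
\log\frac{d\Pi}{dQ}=\sqrt2\int_0^t(Cs)^\top dW-\int_0^t\|Cs\|^2du,
$$
$$
\frac L2=\sqrt2\int_0^t(Cs)^\top dW+2\int_0^t\operatorname{Tr}(C^2\nabla s)\,du .
$$
Hence $d\Pi/dQ=e^{L/2}/w$. It follows that $\mathbb E_\Pi[wY]=\mathbb E_Q[e^{L/2}Y]=B_\theta$.

Let $\mathbb W$ be the path measure of the driftless process started from Lebesgue measure. It is invariant under reversal, and $Q=\pi(X_0)\mathbb W$. Therefore $\Pi=\sqrt{\pi(X_0)\pi(X_t)}\,w^{-1}\mathbb W$ is also invariant. This holds for every time horizon, so $X_u\sim\pi$ under $\Pi$ for all $u$. Integration by parts gives $\mathbb E_\pi\nabla s=-S$, and thus
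$$
\mathbb E_\Pi\log w=-t\operatorname{Tr}(CSC).\tag{5}
$$

Next we use the forward–backward decomposition of [19]. Let $\phi\in C_c^\infty$, and let $\mathcal L$ be the generator under $\Pi$. Itô's formula gives
$$
\phi(X_t)-\phi(X_0)=Z+\int_0^t\mathcal L\phi(X_u)\,du,\qquad \mathbb E_\Pi Z^2=8t\,\mathbb E_\pi\|C\nabla\phi\|^2 .
$$
Let $Z'$ be the functional $Z$ evaluated on the reversed path. Reversal negates the left side and fixes the time integral, so $\phi(X_t)-\phi(X_0)=(Z-Z')/2$. Since $Z'$ has the same law as $Z$,
$$
\mathbb E_\Pi\big[(\phi(X_t)-\phi(X_0))^2\big]\le8t\,\mathbb E_\pi\|C\nabla\phi\|^2 .
$$
Cutting off and mollifying extends this to bounded $C^1$ functions with $\mathbb E_\pi\|\nabla\phi\|^2<\infty$. Apply it to $N\tanh(f_i/N)$, let $N\to\infty$ using Fatou's lemma, and sum over $i$:
$$
\mathbb E_\Pi\|f(X_t)-f(X_0)\|^2\le8t\operatorname{Tr}(C\,\mathbb E[G]\,C).\tag{6}
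$$
If $\sigma=0$, finiteness of $\rho$ makes the right side zero, so $Y=1$ almost surely. In both cases, (5) and (6) give $\mathbb E_\Pi\log V\ge\theta-t\rho\operatorname{Tr}C=\theta(1-\rho)$. ∎

### A.4 Proofs for the Audit

*Proof of Theorem 3.* Let $\Phi$ be a functional of the path that is fixed by reversal. By Lemma 2,
$$
\mathbb E_Q\Phi=\mathbb E_\Pi[\Phi we^{-L/2}]=\mathbb E_\Pi[\Phi w\cosh(L/2)].
$$
A round has law $(\Pi+Q)/2$, and $-2\le D\le2e$. Taking $\Phi=D$ and $\Phi=D^2$ gives
$$
\mathbb ED=\mathbb E_\Pi V-1=e^\theta B_\theta-1,\qquad
\mathbb ED^2=\mathbb E_\Pi\frac{2(V-1)^2}{1+w\cosh(L/2)} .\tag{7}
$$
Put $F=1+D/10$, so that $F\ge4/5$.

(a) By (7), $\mathbb E\prod_iF_i\le\exp\big(k(e^\theta B_\theta-1)/10\big)$. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_i\log F_i\le k(e^\theta B_\theta-1)/10+\log(1/\delta).
$$
This says that $\hat c\le e^\theta B_\theta$. Theorem 2 gives the statement about $\mathrm{mmse}$.

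(b) We use three elementary inequalities:
$$
w\cosh(L/2)\ge V/e,\qquad(1+\sqrt V)^2\le(1+e)(1+V/e),\qquad(\sqrt V-1)^2\le V-1-\log V .
$$
The first holds because $Y\le1$ and $\theta\le1$. The second is Cauchy–Schwarz, and the third is $\log\sqrt V\le\sqrt V-1$. Since $2(1+e)<8$, inserting them into (7) yields
$$
\mathbb ED^2\le8\,\big(\mathbb ED-\mathbb E_\Pi\log V\big).
$$
For $z\ge-1/5$ we have $1/(1+z)\le1-z+\frac54z^2$. With Lemma 2, this gives
$$
\mathbb E\frac1F\le1-\frac{\mathbb ED}{10}+\frac{\mathbb ED^2}{80}\le1-\frac{\mathbb E_\Pi\log V}{10}\le1+\frac{\theta(\rho-1)}{10}.\tag{8}
$$
Apply Markov's inequality to $\prod_iF_i^{-1}$. With probability at least $1-\delta$,
$$
\sum_i\log F_i\ge-k\theta(\rho-1)/10-\log(1/\delta).
$$
Substituting into $\hat c$ finishes the proof. ∎

The proof remains valid if $w$ is replaced by $\bar w=\mathbb E_\Pi[w\mid X_0,X_t]$. Indeed, $\bar w$ is symmetric in the endpoints, $\bar we^{-L/2}$ is the density ratio of the endpoint laws, and $\mathbb E_\Pi\log\bar w\ge\mathbb E_\Pi\log w$. This justifies the replacement in Section 6.

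*Proof of Corollary 1 and of (3).* For an honest claim, Lemma 2 and Jensen's inequality give $e^\theta B_\theta\ge\exp(\mathbb E_\Pi\log V)\ge1$.

Now suppose only that $e^\theta B_\theta\ge1-\varepsilon$, with $\varepsilon\ge0$. By (2),
$$
\mathbb E\frac{\theta}{\theta+(1-\theta)R}=1-(1-\theta)\,\mathbb E\frac{R}{\theta+(1-\theta)R}\le\theta+\varepsilon .
$$
For an honest claim, take $\varepsilon=0$, divide by $\theta$, and let $\theta\to0$. Fatou's lemma gives $\mathbb E[1/R]\le1$, and Markov's inequality gives the tail bound. In general, Markov's inequality gives $\Pr[R\le\alpha]\le(\theta+\alpha)(\theta+\varepsilon)/\theta$. At $\theta=\sqrt{\alpha\varepsilon}$, this is (3). ∎

*Proof of Corollary 2.* Let $n=\lceil8/(\varepsilon r)\rceil$. Apply Theorem 3 with $\theta=1$ to the prior $\pi^{\otimes n}$, the encoder that applies $f$ to each block, and the claim $I_n\otimes C$. This leaves $\rho$ unchanged, and multiplies the effective rank, the trace, and the mmse by $n$. Each round costs $2n$ passes.

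Output $\hat M=(1-2/(nr))^2\,\hat c\operatorname{Tr}C$. Soundness is part (a). With $k=\lceil40\log(1/\delta)/\varepsilon\rceil$, part (b) gives $\hat M\ge(1-\varepsilon/4)^2(1-\varepsilon/2)\operatorname{Tr}C\ge(1-\varepsilon)\operatorname{Tr}C$. ∎

*Proof of Corollary 3.* Given $x^\circ$, the prior is Gaussian with $S=\sigma_s^{-2}I_d$, and any attack is still an attack. Thus (2), the first identity of (7), and (8) hold conditionally on $x^\circ$. They are affine in the conditional values of $B_\theta$ and $\rho$, so they can be averaged over $x^\circ$. The rounds are independent, so the applications of Markov's inequality and the batching are unchanged. ∎

### A.5 Proofs of the Impossibility Results

Both proofs use one construction. Cut $[-b,b]$ into short intervals, and shrink them slightly to disjoint closed intervals $I_j$. Choose smooth bumps $\chi_j$ with disjoint compact supports and with $\chi_j=1$ on $I_j$.

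- The *slabs* are the sets $\{x:x_1\in I_j\}$, with bumps $\chi_j(x_1)$.
- The *cubes* are the products $\prod_iI_{j_i}$, with bumps $\prod_i\chi_{j_i}(x_i)$.
- The *labels* are $\Lambda,2\Lambda,\dots,N\Lambda$, where $N$ is the number of cubes.

Let $\mathcal F$ be the event that $x$ lies in no cube, or that the noise on the last output has magnitude at least $\Lambda/2$. Choose $b$ large, then the intervals short, then the gaps narrow, and then $\Lambda$ large. We write $o(1)$ for quantities that tend to zero under these choices. The diameters of the cubes and the probabilities of the slabs are $o(1)$, uniformly. Since $\pi$ has finite second moment,
$$
\mathbb E\big[(1+\|x\|^2+db^2)\mathbf 1_{\mathcal F}\big]=o(1).\tag{9}
$$

*Proof of Theorem 1.* Let $g_0$ be the sum of the slab bumps, weighted by uniformly random distinct labels. Define $g_1$ in the same way from the cube bumps.

(1) Let $u$ be the first basis vector and $a=C_\star u$. Set $C=C_\star-aa^\top/(u^\top a)$, or $C=C_\star$ if $a=0$. Then $C\succeq0$, $Cu=0$, and $\operatorname{Tr}C\ge\operatorname{Tr}C_\star-\|C_\star\|>0$.

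For the encoder $f_0$, let $\mathcal J=S+\mathbb E[G]/\sigma^2$ if $\sigma>0$, and $\mathcal J=S$ if $\sigma=0$. The identity $C_\star\mathcal JC_\star=C_\star$ implies $C\mathcal JC=C$. The range of $C$ lies in that of $C_\star$, so $\rho=1$ for $f_0$ in both cases. Appending $g_0$ adds a finite multiple of $uu^\top$ to $\mathbb E[G]$, which does not change $\rho$.

(2) The attack rounds the last output to the nearest label and returns the center of that cube. It finds the correct cube outside $\mathcal F$, so its MSE is $o(1)$ by (9).

(3) With probability $1-o(1)$, the $k$ samples lie in interiors of cubes and in distinct slabs. Given such samples, both $g_0$ and $g_1$ have zero gradient at each of them. In both cases, the values form a uniformly random tuple of distinct labels. ∎

*Proof of Theorem 4.* The posterior covariance for $f_0$ is $C_\star$, so the optimal attack $\hat x_0$ has MSE $\operatorname{Tr}C_\star$. Fix $p\in(\varepsilon,1)$ and distinct labels for the cubes. Keep each labeled cube bump independently with probability $p$. Let $g$ be the sum of the kept bumps, and let $f=(f_0,g)$.

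Attack $f$ as follows. If the last output is at distance less than $\Lambda/2$ from the label of a kept cube, return its center. Otherwise return $\hat x_0$. Let $a_j$ be the contribution of the $j$-th cube to the MSE of $\hat x_0$. By (9) and the integrability of $\|\hat x_0-x\|^2$,
$$
\mathrm{mmse}(f)\le\sum_{j\text{ not kept}}a_j+o(1).
$$
The sum has mean at most $(1-p)\operatorname{Tr}C_\star$ and variance at most $(\max_ja_j)\operatorname{Tr}C_\star=o(1)$. Hence $\mathrm{mmse}(f)<(1-\varepsilon)\operatorname{Tr}C_\star$ with probability $1-o(1)$. By soundness, the auditor's output on $f$ reaches $(1-\varepsilon)\operatorname{Tr}C_\star$ with probability at most $\delta+o(1)$.

Now fix the auditor's coins and run it on $(f_0,0)$. Its queries meet the supports of at most $q$ bumps. With probability at least $(1-p)^q$, none of these is kept, and the run on $f$ is identical. Therefore $(1-\delta)(1-p)^q\le\delta+o(1)$. Pass to the limit, and then let $p\downarrow\varepsilon$. ∎

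### A.6 Proof of Theorem 5

We adapt the Hellinger argument of [8], with a random flow in place of a fixed shift. Let $z$ be a vector of independent random signs, and let $T^u$ be the flow of the field $v_z=AJ_\Psi^\top z$. This field is $C^1$, bounded, and Lipschitz, so $T^u$ is a diffeomorphism. For $h>0$, put $T=T^h$ and $\pi_T(x)=\pi(Tx)\det\nabla T(x)$.

Consider two laws of $(z,x,y)$. Under $P$, we draw $x\sim\pi$ and $y$ encodes $x$. Under $P'$, we draw $x\sim\pi_T$ and $y$ encodes $Tx$. Thus $(z,Tx,y)$ under $P'$ has law $P$. Their squared Hellinger distance is
$$
H^2=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2=2-2\,\mathbb E\Big[\frac{2\sqrt{\pi(x)\pi_T(x)}}{\pi(x)+\pi_T(x)}\,Y(x,Tx)\Big],\tag{10}
$$
where $x\sim(\pi+\pi_T)/2$ given $z$. The variable in brackets lies in $[0,1]$ and costs two forward passes.

**A bound for all encoders.** Fix an attack with finite error $M=\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2$. Let
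$$
\zeta=z^\top(\Psi(Tx)-\Psi(x)),\qquad N_h=\mathbb E_{P'}\zeta,\qquad E_h=\|\zeta\|_{L^2(P')}.
$$
The function $\Phi=z^\top(\Psi(x)-\Psi(\hat x(y)))$ has mean zero and $L^2$ norm $\sqrt M$ under $P$. Under $P'$, it has mean $-N_h$ and norm at most $\sqrt M+E_h$. Factoring $dP-dP'$ as a difference of squares and applying Cauchy–Schwarz gives
$$
N_h\le H\,(2\sqrt M+E_h).\tag{11}
$$
Neither $N_h$ nor $E_h$ depends on $f$. Moreover,
$$
\zeta=\int_0^hz^\top(J_\Psi AJ_\Psi^\top)(T^ux)\,z\,du
$$
has a bounded continuous integrand. Hence $E_h=O(h)$ and $N_h/h\to n_A$ as $h\to0$.

**Honest claims.** For $\sigma>0$, let $\psi=\sqrt{\pi(x)p(y\mid x)}$ and $\psi_u=\psi(T^ux,y)\sqrt{\det\nabla T^u(x)}$. By Liouville's formula and a change of variables,
$$
4\|\partial_u\psi_u\|_{L^2}^2=\|2v_z^\top\nabla_x\psi+\psi\operatorname{div}v_z\|_{L^2}^2=\mathbb E_\pi\big[(\operatorname{div}v_z+v_z^\top s)^2\big]+\frac{\mathbb E_\pi\|J_fv_z\|^2}{\sigma^2}.
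$$
The right side does not depend on $u$, and its average over $z$ is $\Delta_A$. By Minkowski's inequality, $H^2=\mathbb E_z\|\psi_h-\psi_0\|_{L^2}^2\le h^2\Delta/4$.

For $\sigma=0$, honesty and continuity force $J_fv_z\equiv0$, so $Y(x,Tx)=1$. The same calculation then applies to $\psi=\sqrt\pi$.

**The audit.** By (10) and Hoeffding's inequality, $O\big(1+(\varepsilon h^2\Delta)^{-2}\log(2/\delta)\big)$ rounds give a number $\bar H>0$ such that, with probability at least $1-\delta$,
$$
H^2\le\bar H^2\le H^2+\varepsilon h^2\Delta/8 .
$$
Output $\frac14(N_h/\bar H-E_h)_+^2$. On this event, (11) shows that the output is at most $M$ for every attack. For an honest claim, $\bar H\le\frac h2\sqrt{(1+\varepsilon/2)\Delta}$. The resulting lower bound on the output tends to $n_A^2/((1+\varepsilon/2)\Delta)$ as $h\to0$. It therefore exceeds $(1-\varepsilon)n_A^2/\Delta$ for some $h$ that depends only on $\pi,\Psi,A,\Delta,\varepsilon$. ∎
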